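# The Black-Box Price of Inconsistent Sensitivity Approximations in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The piecewise Laplace mechanism (Durfee, 2025) adapts its noise to local sensitivity bounds, and it accepts approximate bounds if they are consistent across neighboring datasets. We determine what is lost when consistency is dropped. Our mechanisms have exact query access to $f:\{0,1\}^n\to[0,1]$ and black-box access to factor-$c$ approximations of its sensitivity bounds. They must be private for every such function and approximation.

Fix $\varepsilon>0$, $c>1$ and $k\ge0$, allow between $(n+1)^k$ and $n^{k+1/2}$ queries, and let $\theta=(2k+1)\varepsilon/\ln c$. We consider a class of datasets on which exact bounds give error $s=c^{-t}$, where $1/n\le s=o(1)$. If $\theta<1$, the optimal error of an $\varepsilon$-private mechanism on this class is $s^{\theta+o(1)}$. If $\theta>1$, error $O(s)$ is attainable, but down to probability $n^{-1/3}$ the optimal tail is a power law with exponent $\theta$.

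When the inverse sensitivity is approximated instead, the optimal error on datasets where $f$ is constant within distance $K$ is $K^{-\theta+o(1)}$, for $K$ growing up to a small power of $n$. Exact values give $e^{-\Omega(\varepsilon K)}$. Finally, converting factor-$c$ bounds into consistent bounds with any constant ratio takes $2^{\Omega(n)}$ queries.

## 1 Introduction

The Laplace mechanism [DMNS06] charges every dataset for the sensitivity of the worst one. Smooth sensitivity [NRS07], propose-test-release [DL09] and the inverse sensitivity mechanism [AD20a] avoid this by asking how far the function can move when $\ell$ records of the actual dataset change. Durfee's piecewise Laplace mechanism [Dur25] refines the last of these by placing an exponential piece between each pair of successive bounds. In all of these methods, computing the bounds is the expensive step.

For this reason [Dur25, Section 5], following [AD20b], allows the exact intervals to be replaced by larger ones. The replacements must be *consistent*: the interval for $\ell$ changes at one dataset must lie inside the interval for $\ell+1$ changes at each neighbor. An approximation algorithm makes a different promise. Each answer is within a factor $c$ of the truth, and nothing further relates the answers on neighbors.

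One would like to extend the approximate variant to arbitrary approximation algorithms, perhaps by running them on additional datasets to remove the inconsistency. We show how far any black-box extension of this kind can go.

### 1.1 Our techniques

Take two datasets, called anchors, that differ on a random set of $2k+1$ records, and assign every dataset to its nearer anchor. To cross from one anchor's region into the other's, a query must change $k+1$ of these records. We make distant datasets uninformative, so crossing takes about $n^{k+1}$ queries. With fewer queries, a mechanism cannot tell that two different instances have been glued together. Privacy then ties its behavior on the two instances, at cost $(2k+1)\varepsilon$.

The difficulty is that sensitivity bounds describe whole neighborhoods. They would expose a large difference between the regions in one query. We therefore hide only what the approximation permits: across the boundary, the local range of $f$ shrinks by a factor $c$. The second instance is valid on its own, so the step can be repeated. Each repetition gives $c$ times as many possible locations for $f(x)$, while privacy lets probabilities grow by only $e^{(2k+1)\varepsilon}=c^\theta$.

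For the matching upper bound, we average maxima and minima of the approximate log-sensitivity over balls of radius at most $k$. This divides the inconsistency by the same number $2k+1$.

### 1.2 Previous methodology

The approximations in [NRS07, AD20b, Dur25] are smooth or consistent by assumption. Our results do not conflict with their guarantees.

The closest lower bounds concern algorithms that see only values of $f$. Lange, Linder, Raskhodnikova and Vasilyan [LLRV25] use hidden pairs of anchors against local Lipschitz filters. Linder, Raskhodnikova, Smith and Steinke [LRSS25] prove query lower bounds for private evaluation of black-box functions, and Brown, Linder, Majid and Singhal [BLMS26] treat monotone functions. We take the idea of hiding a nearby dataset from this line of work. Those bounds do not apply once the mechanism receives certified sensitivity bounds, which disclose any nearby dataset with a very different value. Our final counting step is a multiscale form of packing [HT10].

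Blocki, Grigorescu, Mukherjee and Zhou [BGMZ23] and Tětek [Tět22] privatize algorithms that approximate $f$ itself, when $f$ has small global sensitivity. In particular, [BGMZ23] tunes the approximation error in proportion to $\varepsilon$. Here $f$ is exact, its global sensitivity is large, and the approximation cannot be tuned.

Our upper bounds use known ingredients: polynomial-tailed noise [NRS07, BS19, HT24], privately released sensitivity bounds [Vad17, Section 3.4], and averaging over an interleaved sequence, as in [LRSS25].

### 1.3 Our results

For an integer $k\ge0$, set
$$\theta=\frac{(2k+1)\varepsilon}{\ln c}.$$

In Section 3 we prove lower bounds for two kinds of approximation, one of the range of $f$ near a dataset and one of the number of records that must change. They cover $(\varepsilon,\delta)$-privacy and adaptive queries at arbitrary datasets.

In Section 4 we match their exponents. For fixed $\varepsilon,c,k$, between $(n+1)^k$ and $n^{k+1/2}$ queries, and the parameter ranges of Corollary 4.3, the results for pure privacy are as follows.

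| Approximated quantity | With exact values | Optimum with a $c$-approximation |
|---|---|---|
| Range, $\theta<1$ | error $s$ | error $s^{\theta+o(1)}$ |
| Range, $\theta>1$ | error $s$, except with probability $n^{-\omega(1)}$ | error above $zs$ with probability $z^{-\theta+o(1)}$ |
| Inverse sensitivity, with $f$ constant within distance $K$ | error $e^{-\Omega(\varepsilon K)}$ | error $K^{-\theta+o(1)}$ |

For example, take $\varepsilon=0.1$ and $c=2$. One query gives $\theta\approx0.14$, and $n^{2.5}$ queries give $\theta\approx0.72$. With $(n+1)^3$ queries, error $O(s)$ becomes possible.

In Section 5 we show that restoring consistency is expensive, and we extend the first row to higher dimensions. All our lower bounds are black-box. They do not rule out exploiting the structure of a particular function or approximation algorithm.

## 2 Preliminaries

Datasets are points of $\{0,1\}^n$, with Hamming distance $d$ and balls $B(x,\ell)$. This models both swapping binary records and adding or subtracting members of a population of size $n$. A mechanism is $(\varepsilon,\delta)$-DP if
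$$\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$$
for all neighbors $x,x'$ and events $E$. It is $\varepsilon$-DP if $\delta=0$.

For $f:\{0,1\}^n\to[0,1]$, let $\Delta(x)=\max_{d(x,x')=1}|f(x)-f(x')|$, and define
$$F_\ell(x)=\Big[\min_{B(x,\ell)}f,\ \max_{B(x,\ell)}f\Big],\qquad R_\ell(x)=\max_{B(x,\ell-1)}\Delta,\qquad \operatorname{len}(y;x)=\inf\{\ell:y\in F_\ell(x)\}.$$
We write $|I|$ for the length of an interval. Note that $R_\ell(x)\le|F_\ell(x)|$.

**Definition 2.1.** Fix $c>1$. A *range oracle* for $f$ answers a query $u$ with $f(u)$ and, for all $\ell\ge1$, an interval $\widetilde F_\ell(u)$ and a number $\widetilde R_\ell(u)$ satisfying
$$F_\ell(u)\subseteq\widetilde F_\ell(u),\qquad |\widetilde F_\ell(u)|\le c|F_\ell(u)|,\qquad R_\ell(u)\le\widetilde R_\ell(u)\le cR_\ell(u).$$
A *distance oracle* answers with $f(u)$ and a function $\widetilde{\operatorname{len}}(\cdot;u)$ on $[0,1]$ satisfying $\widetilde{\operatorname{len}}\le\operatorname{len}\le c\,\widetilde{\operatorname{len}}$.

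An *instance* is a function together with a fixed oracle for it. A mechanism for one oracle type knows all numerical parameters, makes at most $Q\ge1$ adaptive queries, and must be DP on every instance of that type. Its running time is unrestricted.

In proofs we also run a mechanism on *tables* of answers that need not be valid oracles. It is then allowed only $Q$ queries, and failure to produce an output counts as output $0$.

**Definition 2.2.** A dataset $x$ is *$(s,K)$-easy* if $F_1(x)=F_K(x)$ and this interval has length $s$. It is *$K$-stable* if $f$ is constant on $B(x,K)$.

Exact bounds give small error on both classes. The piecewise Laplace mechanism outputs a point of $F_\ell(x)\setminus F_{\ell-1}(x)$ with probability proportional to $e^{-\varepsilon\ell/2}$ times the length of that set [Dur25, Algorithm 1]. On an $(s,K)$-easy dataset, its error therefore exceeds $s$ with probability at most $e^{-\varepsilon K/2}/s$.

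The $\rho$-smooth inverse sensitivity mechanism [AD20a] has density proportional to $\exp(-\frac\varepsilon2\inf_{|y'-y|\le\rho}\operatorname{len}(y';x))$ on $[0,1]$. On a $K$-stable dataset, its error exceeds $\rho$ with probability at most $e^{-\varepsilon K/2}/\rho$. We may take $\rho=e^{-\varepsilon K/4}$.

## 3 Lower Bounds

We first treat range oracles, developing the gluing argument along the way. We then adapt it to distance oracles. Throughout, $K\ge2$ is even.

### 3.1 Approximate ranges

**Theorem 1.** *Let $k\ge0$ and $t\ge1$ be integers, let $s=c^{-t}$ and $n\ge K+2k+5$, and put*
$$\mu=(2k+1)\delta+Q\left(\frac{4(K+2k+3)}{n}\right)^{k+1}.$$
*Let $M$ be an $(\varepsilon,\delta)$-DP mechanism for range oracles making at most $Q$ queries, and let $s\le w\le1/4$.*

*(a) If $\theta\le1$, some instance has an $(s,K)$-easy dataset $x$ with*
$$\Pr[|M(x)-f(x)|\le w]\le\frac{12w}{s^\theta}+3t\mu\left(\frac{8cw}{s}\right)^\theta.$$

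*(b) For every $\theta$, some instance has an $(s,K)$-easy dataset $x$ with*
$$\Pr[|M(x)-f(x)|>w]\ge\frac12\left(\frac{s}{4cw}\right)^\theta-t\mu.$$

We begin with a general way to compare two runs. *Random anchors at distance $m$* are a uniform dataset $x$ and the dataset $z$ obtained by flipping an independent uniform set $H$ of $m$ coordinates. Then $z$ is also uniform and independent of $H$.

**Lemma 3.1.** *Take random anchors at distance $m$, and tables $A_x$ and $A'_z$ determined by $x$ and by $z$ respectively. Let $O$ be a random table, independent of the coins of $M$, that is a valid oracle except with probability $\zeta$. Suppose that for every $u$,*
$$\Pr[O(u)\ne A_x(u)\mid x]\le\nu,\qquad \Pr[O(u)\ne A'_z(u)\mid z]\le\nu.$$
*Then the laws $P$ of $M^{A_x}(x)$ and $P'$ of $M^{A'_z}(z)$ satisfy*
$$P'(E)\le e^{m\varepsilon}\big(P(E)+m\delta+2Q\nu+\zeta\big)$$
*for every event $E$. The same holds with $P$ and $P'$ exchanged.*

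*Proof.* Fixing $x$ and the coins fixes the queries of $M^{A_x}(x)$. Except with probability $Q\nu$, the table $O$ agrees with $A_x$ on all of them, and then $M^O(x)=M^{A_x}(x)$. The same holds at $z$. For each fixed pair of anchors and valid $O$, group privacy gives
$$\Pr[M^O(z)\in E]\le e^{m\varepsilon}\big(\Pr[M^O(x)\in E]+m\delta\big).$$
Average this inequality and add the exceptional probabilities. The hypotheses are symmetric in the two anchors. ∎

**Fact 3.2.** *For a fixed set $U$ of at most $N$ coordinates,*
$$\Pr[|U\cap H|\ge k+1]\le\binom m{k+1}(N/n)^{k+1}.$$

This is a union bound over the $(k+1)$-subsets of $H$. For $m=2k+1$, the binomial coefficient is at most $4^k$.

We now define the functions. For $I=[a,b]\subseteq[0,1]$, an anchor $x$, and $r=d(u,x)$, let
$$f_{x,I}(u)=\begin{cases}a&r\le K,\ r\text{ even},\\ b&r\le K,\ r\text{ odd},\\ 1&r=K+1,\\ 0&r=K+2,\\ \operatorname{parity}(u)&r\ge K+3,\end{cases}\qquad\quad J(I,r)=\begin{cases}I&r\le K,\\ [a,1]&r=K+1,\\ [0,1]&r\ge K+2.\end{cases}$$
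Here $\operatorname{parity}(u)=\sum_iu_i\bmod2$, which does not depend on the anchor.

If $x$ and $z$ are at odd distance $m$, every $u$ has a unique nearer anchor. Write $r(u)$ for the distance to it. To *glue* two functions or tables is to use the first on datasets nearer $x$ and the second on datasets nearer $z$.

**Lemma 3.3.** *Let $n\ge K+m+4$ and $I'\subseteq I$, and glue $f_{x,I}$ to $f_{z,I'}$. Let $I(u)\in\{I,I'\}$ be the interval of the anchor nearer $u$. For all $u$ and $\ell\ge1$, the glued function satisfies*
$$J(I(u),r(u)+\ell)\subseteq F_\ell(u)\subseteq J(I,r(u)+\ell),\qquad R_\ell(u)\ge|J(I(u),r(u)+\ell)|.$$
*For $f_{x,I}$ alone, $F_\ell(u)=J(I,d(u,x)+\ell)$ and $R_\ell(u)=|F_\ell(u)|$.*

*Proof.* Every $v\in B(u,\ell)$ has $r(v)\le r(u)+\ell$, so its value lies in $J(I,r(u)+\ell)$.

For the lower bounds, it suffices to find a walk of at most $\ell$ steps from $u$ whose last two values are the endpoints of $J(I(u),r(u)+\ell)$. From any $v$ with $r(v)\le K+3$ we can step *outward*, by flipping a coordinate on which $v,x,z$ agree. Such a coordinate exists because $n\ge K+m+4$. The step increases $r$ by one and preserves the nearer anchor.

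- If $r(u)\le K+1$, walk outward to radius $\min\{r(u)+\ell,K+2\}$. Since $K$ is even, the last two values are the required endpoints.
- If $r(u)=K+2$, take one step toward the nearer anchor. The values are $0$ and $1$.
- If $r(u)=K+3$, take one step outward. If $r(u)\ge K+4$, take any step. In both cases the two values are opposite parities.

The same argument with $z=x$ and $I'=I$ handles a single anchor. ∎

A *chain* is a sequence of closed intervals $[0,1]=I_0\supseteq\dots\supseteq I_t$ with $|I_j|=c^{-j}$. Put $I_{-1}=I_0$. *Stage $j$ at anchor $x$* is the function $f_{x,I_j}$ with the answers
$$\widetilde F_\ell(u)=J(I_{j-1},d(u,x)+\ell),\qquad \widetilde R_\ell(u)=|\widetilde F_\ell(u)|.$$
Thus the reported bounds lag one stage behind the function. Let $P_j$ be the law of $M(x)$ on stage $j$ at a uniformly random anchor $x$.

**Lemma 3.4.** *Under the assumptions of Theorem 1, every stage is a valid instance. For $j<t$, so is the gluing of stage $j$ at $x$ to stage $j+1$ at $z$, when $d(x,z)=2k+1$. Moreover, for every event $E$,*
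$$P_{j+1}(E)\le c^\theta(P_j(E)+\mu),\qquad P_j(E)\le c^\theta(P_{j+1}(E)+\mu).$$

*Proof.* We first check that
$$J(I_j,r)\subseteq J(I_{j-1},r),\qquad |J(I_{j-1},r)|\le c\,|J(I_j,r)|.\tag{1}$$
Only the length bound for $r=K+1$ needs an argument. If $a_j$ is the left endpoint of $I_j$, then
$$1-a_{j-1}\le1-a_j+(c-1)|I_j|\le c(1-a_j).$$
Lemma 3.3 and (1) show that each stage is valid.

Now consider the glued instance, and put $r=r(u)+\ell$. If $u$ is nearer $x$, Lemma 3.3 shows that $F_\ell(u)$ and $R_\ell(u)$ are the same as in stage $j$, so the answer remains valid. If $u$ is nearer $z$, it shows that $F_\ell(u)\subseteq J(I_j,r)$ and $R_\ell(u)\ge|J(I_{j+1},r)|$. The reported interval is $J(I_j,r)$, so the answer is valid by (1).

Finally, take random anchors. The two stages give identical answers at datasets with $r(u)\ge K+3$. Hence the glued table can differ from stage $j$ at $x$ only if $u$ is nearer $z$ and $d(u,z)\le K+2$. The set $U$ of coordinates on which $u$ differs from $x$ then satisfies $|U|\le K+2k+3$ and $|U\cap H|\ge k+1$. The situation at $z$ is symmetric. By Fact 3.2, Lemma 3.1 applies with $\zeta=0$ and
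$$\nu=4^k\big((K+2k+3)/n\big)^{k+1}.\tag{2}$$
Since $e^{(2k+1)\varepsilon}=c^\theta$, the claim follows. ∎

*Proof of Theorem 1.* The anchor of stage $t$ is $(s,K)$-easy, and its value is the left endpoint of $I_t$. It suffices to prove each bound on average over such instances.

(a) Draw $y$ uniformly from $[0,1)$. Let $C_i(y)$ be the half-open dyadic interval of length $2^{-i}$ containing $y$, and put $e_j=\lceil j\log_2c\rceil$. For $j\ge1$, let $I_j$ be the unique closed interval of length $c^{-j}$ with
$$C_{e_j}(y)\subseteq I_j\subseteq\overline{C_{e_j-1}(y)}.$$
These intervals form a chain. If $e_{j+1}=e_j$, the two intervals extend in the same direction from a common endpoint. Otherwise, $I_{j+1}\subseteq\overline{C_{e_j}(y)}\subseteq I_j$. Stage $j$ depends only on the first $e_j$ bits of $y$.

Choose the integer $h$ with $2w\le2^{-h}<4w$. Let $M'$ add to $M$ an independent uniform element of $\{-2^{-h},0,2^{-h}\}$. At stage $t$, an output within $w$ of $f(x)$ is within $w+s\le2^{-h}$ of $y$. Given such an output, $M'$ lands in $C_h(y)$ with probability $1/3$.

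Let $P_j^y$ be the stage-$j$ law for $M'$, and define
$$i_j=\min\{e_j,h\},\qquad p_j=\mathbb E_y\,P_j^y(C_{i_j}(y)).$$
Since $i_t=h$, the average success probability of $M$ is at most $3p_t$.

If $i_{j+1}>i_j$, then $P_j^y$ is determined by the first $i_j$ bits of $y$. Given these bits, $C_{i_{j+1}}(y)$ is uniform among $2^{i_{j+1}-i_j}$ cells that partition $C_{i_j}(y)$. Applying Lemma 3.4 to $M'$ and averaging gives
$$p_{j+1}\le c^\theta\big(2^{i_j-i_{j+1}}p_j+\mu\big).$$
This also holds when $i_{j+1}=i_j$. Starting from $i_0=0$ and $p_0\le1$, we obtain
$$p_t\le2^{-h}c^{\theta t}+\mu\sum_{j=0}^{t-1}2^{i_{j+1}-h}c^{\theta(t-j)}.$$
The first term is at most $4ws^{-\theta}$. Because $\theta\le1$,
$$2^{i_{j+1}-h}\le\min\{1,8wc^{j+1}\}\le(8wc^{j+1})^\theta.$$
Each summand is therefore at most $(8cw/s)^\theta$, which proves (a).

(b) Let $j$ be the largest integer with $c^{-j}\ge4w$, so that $0\le j<t$. The first chain has $I_i=[0,c^{-i}]$ for all $i$. The second agrees with it through stage $j$ and has $I_i=[c^{-j}-c^{-i},c^{-j}]$ afterward.

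Their final anchor values are $0$ and $c^{-j}-s\ge3w$, so their success events are disjoint. The chains share $P_j$. Hence the failure event $E$ of one of them has $P_j(E)\ge1/2$. Along that chain, Lemma 3.4 gives $P_{i+1}(E)\ge c^{-\theta}P_i(E)-\mu$, and so
$$P_t(E)\ge\tfrac12c^{-\theta(t-j)}-t\mu.$$
By maximality of $j$, we have $c^{t-j}<4cw/s$. ∎

**Remark.** A mechanism that queries only within distance $k$ of its input never reaches the other region. For such mechanisms, Theorem 1 holds with $\mu=(2k+1)\delta$. The case $k=0$ includes every modification of the piecewise Laplace density that uses only the approximate bounds at the input.

### 3.2 Approximate inverse sensitivity

Computing $\operatorname{len}(y;x)$ is a minimization over sets of records, so it is also natural to approximate the size of the optimal set. Here the loss is exponential in $K$, for every fixed $c>1$ and every polynomial query budget, as long as $K$ is at most a small power of $n$ and $\delta$ is small.

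**Theorem 2.** *For every $\varepsilon>0$, $c>1$ and integer $k\ge0$, there is a constant $C$ with the following property. Let $n\ge CK$ and $w>0$, and let $M$ be an $(\varepsilon,\delta)$-DP mechanism for distance oracles making at most $Q$ queries. Then some instance, whose oracle is exact, has a $K$-stable dataset $x$ with*
$$\Pr[|M(x)-f(x)|\le w]\le CK^\theta\left(w+\delta+\frac{QK^{k+2}}{n^{k+1}}\right).$$

Our intermediate oracles report $\min\{D,\operatorname{len}(\cdot;u)\}$. We call this *truncation at $D$*, and note that it is determined by the values on $B(u,D)$. To make it a valid approximation, we scatter extreme values that are near every dataset but hard to find.

**Lemma 3.5.** *Let $D\ge1$ be an integer, $L=D+k+3$ and $n\ge4L$. There is a random set $Z$ of datasets such that:*

1. *except with probability $e^{-n}$, every ball of radius $L$ contains points of $Z$ of both parities;*
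2. *each fixed ball of radius $D$ meets $Z$ with probability at most $8L(2L/n)^{k+1}$.*

*Proof.* Include each dataset independently with probability $2n/\binom n{L-1}\le1$. A given sphere of radius $L-1$ or $L$ misses $Z$ with probability at most $e^{-2n}$. There are at most $2^{n+1}$ such spheres, and the two spheres about a given center have opposite parities. This proves (1).

For $1\le i\le L$, we have $\binom n{i-1}/\binom ni\le2L/n\le1/2$. The expected number of points of $Z$ in a ball of radius $D$ is therefore at most
$$4n\binom nD\Big/\binom n{L-1}\le4n(2L/n)^{k+2}=8L(2L/n)^{k+1}.\qquad∎$$

We use the lemma as follows. Start from any function $g$, and choose integer truncation levels $D(u)$ with $L/c\le D(u)\le D$. Overwrite $g$ on $Z$ by the parity function. Answer each query $u$ with the new function's value and its inverse sensitivity truncated at $D(u)$.

When (1) holds, the new function has $\operatorname{len}\le L$ throughout $[0,1]$, so this is a valid distance oracle. By (2), a fixed query receives the same answer as it would without overwriting, except with probability $8L(2L/n)^{k+1}$.

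*Proof of Theorem 2.* Implicit constants depend only on $\varepsilon,c,k$. Put $\kappa=(k+4)/(c-1)$, and define
$$D_0=\lceil\kappa\rceil+1,\qquad D_{j+1}=\lfloor cD_j\rfloor-k-3.$$
Then $D_{j+1}-\kappa\ge c(D_j-\kappa)$, so the sequence increases and $D_j\ge c^j$. Let $t$ be the first index with $D_t\ge K+2$. Both $c^t$ and $D_t$ are $O(K)$. Taking $C$ large ensures all conditions on $n$ below.

Let $T_{x,y,j}$ be the table for $f_{x,\{y\}}$, truncated at $D_j$. Let $P_{y,j}$ be the law of $M(x)$ with this table and uniform $x$. By Lemma 3.3, the function has $\operatorname{len}\le K+2$ everywhere. Thus $T_{x,y,t}$ is exact, and $x$ is $K$-stable with value $y$.

*Increasing the truncation level.* Take random anchors at distance $2k+1$ and glue $f_{x,\{y\}}$ to $f_{z,\{y\}}$. Truncate at $D_j$ nearer $x$ and at $D_{j+1}$ nearer $z$. By Lemma 3.3 with $I'=I$, the result is exactly the gluing of $T_{x,y,j}$ and $T_{z,y,j+1}$. These two tables agree wherever $r(u)\ge K+3$. As in Lemma 3.4, the disagreement probability at either anchor is bounded by (2).

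Now overwrite using Lemma 3.5 with $D=D_{j+1}$, for which $L=\lfloor cD_j\rfloor$. Lemma 3.1 gives
$$P_{y,j+1}(E)\le c^\theta\big(P_{y,j}(E)+\mu'\big),\qquad \mu'=O\big(\delta+QK^{k+2}/n^{k+1}\big),\tag{3}$$
where $\mu'$ also absorbs $e^{-n}$.

*Changing the value.* Take random anchors at distance $m_0=2(D_0+k)+1$. Glue $f_{x,\{0\}}$ to $f_{z,\{y\}}$ and truncate everywhere at $D_0$.

Suppose the answer at $u$ differs from that of $T_{x,0,0}$. Then some $v\in B(u,D_0)$ is nearer $z$ and has $d(v,z)\le K+2$. This $v$ differs from $x$ on at least $D_0+k+1$ coordinates of $H$. Hence $u$ differs from $x$ on at least $k+1$ coordinates of $H$, and $d(u,x)\le K+2+m_0+D_0$. By Fact 3.2, this has probability $O((K/n)^{k+1})$. The same argument applies at $z$.

Overwrite using Lemma 3.5 with $D=D_0$, which is allowed because $D_0+k+3\le cD_0$. After enlarging the constant in $\mu'$, Lemma 3.1 gives
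$$P_{y,0}(E)\le e^{m_0\varepsilon}\big(P_{0,0}(E)+\mu'\big).\tag{4}$$

Combining (3) and (4) and summing a geometric series yields
$$P_{y,t}(E)\le O(K^\theta)\big(P_{0,0}(E)+\mu'\big).$$
The law $P_{0,0}$ does not depend on $y$. By averaging, some $y\in[0,1]$ has $P_{0,0}([y-w,y+w])\le2w$. Take this $y$ and this event, and fix an anchor whose success probability is at most the average. ∎

## 4 Optimality

In this section we give mechanisms that attain every exponent below $\theta$. We then compare them with the lower bounds.

### 4.1 Matching mechanisms

Write $S_\beta(x)=\max_{\ell\ge1}e^{-\beta(\ell-1)}R_\ell(x)$ for the smooth sensitivity [NRS07]. It satisfies $\Delta(x)\le S_\beta(x)\le1$, and $S_\beta(x)\le e^\beta S_\beta(x')$ for neighbors.

**Theorem 3.** *Let $0<\tau<\theta$ and $\beta=\frac12(\varepsilon/\tau-\varepsilon/\theta)$. There are a constant $C=C(\varepsilon,c,k,\tau)$ and mechanisms that query only $B(x,k)$, with the following guarantees for all $z>0$.*

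*(a) With a range oracle, an $\varepsilon$-DP mechanism satisfies*
$$\Pr\big[|M(x)-f(x)|>Cz\,S_\beta(x)^{\min\{1,\tau\}}\big]\le z^{-\max\{1,\tau\}}.$$

*(b) With a range oracle and $0<\delta<1$, an $(\varepsilon,\delta)$-DP mechanism has error at most $CS_\beta(x)\delta^{-1/\tau}$ with probability at least $3/4$.*

*(c) With a distance oracle, an $\varepsilon$-DP mechanism satisfies $\Pr[|M(x)-f(x)|>CzK^{-\tau}]\le1/z$ on every $K$-stable dataset.*

Put $\lambda=\varepsilon/\theta+\beta$, so that $\tau\lambda<\varepsilon$. The first lemma reduces the inconsistency, and the second calibrates noise to the result.

**Lemma 4.1.** *Let $S$ take values in $(0,1]$ and satisfy $S(x)\le e^\beta S(x')$ for neighbors. Suppose a query at $u$ provides $\widetilde S(u)\in[S(u),cS(u)]$. By querying $B(x,k)$, one can compute $\widehat S(x)$ such that, for all neighbors $x,x'$,*
$$S(x)\le\widehat S(x)\le ce^{2k\beta}S(x),\qquad |\ln\widehat S(x)-\ln\widehat S(x')|\le\lambda.$$

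*Proof.* For $0\le j\le k$, let $g_j(x)$ and $g_{-j}(x)$ be the maximum and minimum of $\ln\widetilde S$ on $B(x,j)$. Set
$$\ln\widehat S(x)=k\beta+\frac1{2k+1}\sum_{j=-k}^kg_j(x).$$
Every $g_j(x)$ lies between $\ln S(x)-k\beta$ and $\ln S(x)+\ln c+k\beta$. This gives the first claim.

Inclusion of balls gives $g_j(x)\le g_{j+1}(x')$ for $-k\le j<k$. Therefore
$$\ln\widehat S(x)-\ln\widehat S(x')\le\frac{g_k(x)-g_{-k}(x')}{2k+1}\le\frac{\ln c+(2k+1)\beta}{2k+1}=\lambda.\qquad∎$$

**Lemma 4.2.** *Suppose in addition that $\Delta\le S^\alpha$, where $\alpha p=\tau$ and $p\ge1$. Let $W$ have density $\frac p2(1+|w|)^{-p-1}$, and put $A=(p+1)/(\varepsilon-\tau\lambda)$. Then $f(x)+A\widehat S(x)^\alpha W$ is $\varepsilon$-DP.*

*Proof.* With location $\xi$ and scale $\sigma$, the log-density at $y$ is, up to a constant,
$$-\ln\sigma-(p+1)\ln(1+|y-\xi|/\sigma).$$
It is $(p+1)/\sigma$-Lipschitz in $\xi$, and its derivative in $\ln\sigma$ lies in $[-1,p]$.

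To pass from $x$ to a neighbor, first change the location at scale $A\widehat S(x)^\alpha\ge A\Delta(x)$. This changes the log-density by at most $(p+1)/A=\varepsilon-\tau\lambda$. Changing the scale then contributes at most $p\alpha\lambda=\tau\lambda$. ∎

*Proof of Theorem 3.* Either oracle reveals whether $f$ is globally constant, in which case we output its value. Assume it is not. We use the identity $\Pr[|W|>z]=(1+z)^{-p}$.

(a) Take $S=S_\beta$ and $\widetilde S=\max_\ell e^{-\beta(\ell-1)}\widetilde R_\ell$. Apply the two lemmas with $\alpha=\min\{1,\tau\}$ and $p=\max\{1,\tau\}$. Their hypotheses hold because $\Delta\le S\le S^\alpha$.

(b) Use the same $\widehat S$, and let $L_1,L_2$ be independent standard Laplace variables. Set
$$T=\widehat S(x)\,\delta^{-1/\tau}e^{L_1/\tau},\qquad M(x)=f(x)+\frac{TL_2}{\varepsilon-\tau\lambda}.$$
Releasing $\ln T$ is $\tau\lambda$-DP. For each fixed $T\ge\Delta(x)$, the output densities at $x$ and at a neighbor are within a factor $e^{\varepsilon-\tau\lambda}$. At $x$, the event $T<\Delta(x)$ has probability at most $\Pr[L_1<\ln\delta]=\delta/2$. This proves privacy. Accuracy follows because $L_1\le2$ and $|L_2|\le2$ hold together with probability at least $3/4$.

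(c) Let $N(x)=\inf_{y\ne f(x)}\operatorname{len}(y;x)$, the distance to the nearest dataset with a different value. It changes by at most one between neighbors. Indeed, the triangle inequality applies if their values agree, and otherwise $N=1$ at both. The oracle provides $\widetilde N\in[N/c,N]$. Take
$$S=\frac{1+\beta}{1+\beta N},\qquad \widetilde S=\frac{1+\beta}{1+\beta\widetilde N}.$$
These satisfy the hypotheses of Lemma 4.1. If $\Delta(x)>0$, then $N(x)=1$ and $S(x)=1$. Hence Lemma 4.2 applies with $\alpha=\tau$ and $p=1$. On a $K$-stable dataset, $S\le(1+\beta)/(\beta K)$. ∎

### 4.2 Comparison to the lower bounds

The *optimal error* on a class of datasets is the infimum of those $w$ for which some mechanism has error at most $w$, with probability at least $3/4$, on every instance and every dataset in the class.

**Corollary 4.3.** *Fix $\varepsilon,c,k$, let $n\to\infty$, and let $(n+1)^k\le Q\le n^{k+1/2}$. In (i) and (ii), consider range oracles and $(s,K)$-easy datasets, where $\ln^2n\le K\le n^{o(1)}$, $s=c^{-t}$ and $1/n\le s=o(1)$.*

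*(i) If $\theta<1$, the optimal error is $s^{\theta+o(1)}$ for $\delta=0$. For $\delta=s^\gamma$ with fixed $\gamma>0$, it is $s^{\max\{\theta,\,1-\gamma/\theta\}+o(1)}$.*

*(ii) Let $\theta>1$ and $\delta=0$. If $z\to\infty$, $zs\le1/4$ and $z^\theta\le n^{1/3}$, the smallest achievable worst-case probability of error above $zs$ is $z^{-\theta+o(1)}$.*

*(iii) For distance oracles and any $\theta$, let $K\to\infty$, $K^{\theta+k+2}=o(\sqrt n)$ and $\delta=o(K^{-\theta})$. The optimal error on $K$-stable datasets is $K^{-\theta+o(1)}$.*

*Proof.* We have $|B(x,k)|\le(n+1)^k$. In (i) and (ii), for fixed $\tau$ and large $n$, an easy dataset has $S_\beta(x)\le\max\{s,e^{-\beta K}\}=s$. All the upper bounds follow from Theorem 3 by taking $\tau$ arbitrarily close to $\theta$.

For the lower bounds in (i) and (ii), the query term in $\mu$ is at most $n^{-1/2+o(1)}$, and $t=O(\log n)$.

For (i), apply Theorem 1(a) with
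$$w=\min\{s^\theta/50,\ s(t^2\delta)^{-1/\theta}\},$$
omitting the second entry when $\delta=0$. For large $n$, this lies in $[s,1/4]$. The first term of the success bound is at most $0.24$, and $\delta$ contributes $O(1/t)$. The query term contributes at most $n^{-1/2+o(1)}s^{-\theta(1-\theta)}\le n^{-1/4+o(1)}$. The success probability is therefore below $3/4$.

For (ii), Theorem 1(b) gives failure probability at least $\frac12(4cz)^{-\theta}-n^{-1/2+o(1)}=\Omega(z^{-\theta})$.

For (iii), apply Theorem 2 with $w=K^{-\theta}/(4C)$. ∎

In (i), the two exponents coincide whenever $\gamma\ge1/4$. Approximate privacy with $\delta\le s^{1/4}$ therefore gives no improvement in the exponent.

## 5 Extensions

### 5.1 Restoring consistency

One could try to repair the approximate intervals first and then run the approximate variant of [Dur25] unchanged. The next theorem bounds the cost of the repair, without any reference to privacy.

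**Theorem 4.** *Let $t\ge1$ and $k\ge0$ be integers with $n\ge24t(k+1)$, and let $\Gamma<c^t$. An algorithm with a random seed makes at most $Q$ range-oracle queries on input $x$ and outputs intervals $G_\ell(x)$ for $\ell\ge1$. Suppose that on every instance:*

1. *for every seed, all $\ell$ and all neighbors $x,x'$, we have $F_\ell(x)\subseteq G_\ell(x)\subseteq G_{\ell+1}(x')$;*
2. *for $\ell=t(2k+1)+1$ and every $x$, we have $|G_\ell(x)|\le\Gamma|F_\ell(x)|$ with probability at least $1/2$.*

*Then*
$$Q\ge\frac1{2t}\left(\frac n{24t(k+1)}\right)^{k+1}.$$
*In particular, if $c$ and $\Gamma$ are constants and (2) holds for every $\ell$, then $Q=2^{\Omega(n)}$.*

*Proof.* Put $m=2k+1$, and let $K$ be the even element of $\{tm+1,tm+2\}$. Then $K+2k+3\le6t(k+1)$ and $n\ge K+2k+5$. Fix any chain. Let $\pi_j$ be the probability that $G_{jm+1}(x)\supseteq[0,1]$ on stage $j$ at a uniform anchor $x$.

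At stage $0$, $F_1(x)=[0,1]$, so $\pi_0=1$. At stage $t$, $|F_{tm+1}(x)|=c^{-t}$, so $\pi_t\le1/2$.

On the glued instance of Lemma 3.4, consistency gives $G_{jm+1}(x)\subseteq G_{(j+1)m+1}(z)$ for every seed. The coupling in the proof of Lemma 3.1 therefore gives $\pi_{j+1}\ge\pi_j-2Q\nu$, with $\nu$ as in (2). Thus $2tQ\nu\ge1/2$, which implies the stated bound.

For the last claim, fix $t$ with $c^t>\Gamma$ and take $k+1=\lfloor n/(48t)\rfloor$. ∎

### 5.2 Higher dimensions

The approximate variant in [Dur25] also applies to vector-valued functions. Let $f$ take values in $[0,1]^q$, measure error and $R_\ell$ in the maximum norm, and let each query return range-oracle answers for all coordinates. Since $R_\ell$ is the maximum of its coordinatewise versions, these answers also approximate $R_\ell$ within a factor $c$.

**Theorem 5.** *Suppose $\theta\le q$. Under the assumptions of Theorem 1, some instance has a dataset $x$ that is $(s,K)$-easy in every coordinate and satisfies*
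$$\Pr[\|M(x)-f(x)\|_\infty\le w]\le\frac{(12w)^q}{s^\theta}+3^qt\mu\left(\frac{8cw}s\right)^\theta.$$
*Conversely, for $\tau,\beta$ as in Theorem 3, an $\varepsilon$-DP mechanism querying only $B(x,k)$ has error at most $CS_\beta(x)^{\tau/q}$ with probability at least $3/4$, where $C=C(\varepsilon,c,k,\tau,q)$.*

*Proof.* For the lower bound, use $q$ independent chains with the same anchors. The disagreement condition in Lemma 3.4 depends only on the anchors, so that lemma holds with the same $\mu$.

In the proof of Theorem 1(a), replace dyadic intervals by products of them and shift each output coordinate independently. The success probability is at most $3^qp_t$, and the recurrence becomes
$$p_{j+1}\le c^\theta\big(2^{q(i_j-i_{j+1})}p_j+\mu\big).$$
Unrolling it gives the bound, since $2^{-qh}\le(4w)^q$ and $\min\{1,v\}^q\le v^\theta$ for $v>0$.

For the upper bound, let $W$ have density proportional to $(1+\|w\|_\infty)^{-2q}$. At scale $\sigma$, its log-density is $2q/\sigma$-Lipschitz in the location, and its derivative in $\ln\sigma$ lies in $[-q,q]$. The proof of Lemma 4.2 shows that
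$$f(x)+\frac{2q}{\varepsilon-\tau\lambda}\,\widehat S(x)^{\tau/q}\,W$$
is $\varepsilon$-DP. Lemma 4.1 gives its accuracy. ∎

When the term involving $\mu$ is negligible, the error exponent is thus $\theta/q$. A polynomial loss occurs as soon as $c>e^{(2k+1)\varepsilon/q}$.

## Future Directions

Our hard functions oscillate, and we do not know whether the same exponents hold for monotone functions. It would also be useful to replace the oracle by an explicit approximation algorithm and prove a lower bound under a computational assumption. Finally, the constants in Theorem 3 deteriorate as $\tau$ approaches $\theta$. We have not determined whether error $O(s)$ is attainable at the critical value $\theta=1$.
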